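\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}
\title{Optimal Storage Capacity of Neural Networks for Approximate Retrieval of Sparsely Coded Sequential Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The storage capacity of a sparsely coded network with activity level $a$ is commonly held to diverge at best as $1/(a|\ln a|)$, the form obtained by Gardner for error-free storage. Retrieval of a sequence, however, is judged by two order parameters, the overlap $m$ and the relative activity $x$. We study the optimal capacity under this criterion for noiseless McCulloch--Pitts networks with arbitrary real couplings. A random fraction $c$ of the synapses, known at the time of learning, is present, and the number of neurons tends to infinity before $a\to0$. For every fixed $0<m<1$ and $x\ge1$, we prove that the capacity is of order $1/a$, with no logarithm. If $x$ grows slowly as $a\to0$, the capacity is asymptotically $c/(2ma)$, or $\frac12\log_2(1/a)$ bits per synapse. The networks that approach this value repeat the whole cycle forever and can be started by a random cue of any prescribed positive overlap. They rely on exact cancellations and are not Hebbian. The matching upper bound comes from counting the sparse trajectories of all threshold networks.
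\end{abstract}

One of the main reasons for studying associative memory~\cite{Hopfield} with a small fraction $a$ of active neurons is that sparse patterns can be stored in large numbers~\cite{Willshaw,Tsodyks}. With covariance learning, the number of patterns per neuron grows as $1/(2a|\ln a|)$. Gardner found the same asymptotic form for the best couplings that store every pattern without error~\cite{Gardner}. It corresponds to $1/(2\ln2)\simeq0.72$ bits per synapse and remains the standard against which sparse memories are measured~\cite{Feng}. Kitano and Aoyagi~\cite{KA} studied the retrieval of sparse sequences by statistical neurodynamics. They observed the same divergence, which they regarded as optimal, and a capacity almost proportional to the fraction of connected synapses. They also pointed out that, since a sparser pattern carries less information, such results do not show that sparse coding makes a better memory.

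The two capacities compared here refer to different tasks. A Hebbian network near saturation makes errors, and its retrieval is judged by the overlap and the activity. Gardner's calculation assumes that the input to each neuron is exactly the stored pattern. The extension to output errors~\cite{GD} and the rigorous theory for sparse targets~\cite{BV} likewise take the inputs to be given and random. In a recurrent network, the errors at one step become part of the input at the next, and the couplings may be chosen to profit from this. To our knowledge, the resulting optimum has not been determined. Hidden neurons have been used to generate sequences of length proportional to their number~\cite{LuWu}, and fixed internal scaffolds to store a constant amount of information per synapse~\cite{MESH}. Larger capacities have been obtained with interactions of higher order~\cite{Chaudhry,LV} or with specially structured cycles~\cite{Kumar}. Designed threshold circuits are also known to hold logarithmically many bits per weight, up to constant factors, when answering external queries~\cite{Maass,KS}. In the present paper we find the optimum in the sparse limit for an autonomous network with pairwise couplings, which must display a new random pattern at every step.

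We consider $N$ neurons $S_i\in\{0,1\}$ with the synchronous dynamics
\begin{equation}
S_i(t+1)=\Theta[h_i(t)],\qquad h_i(t)=\sum_{j\ne i}c_{ij}J_{ij}S_j(t)-\theta_i, \label{dyn}
\end{equation}
where $\Theta(u)=1$ for $u>0$ and $\Theta(u)=0$ otherwise. The connections $c_{ij}\in\{0,1\}$ are independent and equal $1$ with probability $c\in(0,1]$. The sequence consists of $P=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$, labeled modulo $P$. Their components are independent of each other and of the connections, and equal $1$ with probability $a$ and $0$ otherwise. A \emph{network} is any choice of the real numbers $J_{ij}$ and $\theta_i$. It may depend on both the patterns and the connections.

The order parameters are those of~\cite{KA}:
\begin{equation}
m(t)=\frac{1}{a(1-a)N}\sum_j(\xi_j^t-a)S_j(t),\qquad x(t)=\frac1{aN}\sum_jS_j(t).
\end{equation}
A network \emph{retrieves at $(m,x)$} if, from some initial state,
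\begin{equation}
m(t)\ge m\quad\mbox{and}\quad x(t)\le x \label{ret}
\end{equation}
for all $t\ge0$. We write ``w.h.p.'' for ``with probability tending to $1$ as $N\to\infty$ with all other parameters fixed''. The optimal capacity $\alpha_c(a;m,x)$ is the supremum of the $\alpha$ for which w.h.p.\ some network retrieves at $(m,x)$. A \emph{cue} of $\xi^\mu$ is a state whose components, given the patterns and the network, are independent and equal $1$ with probability $p_1$ where $\xi_j^\mu=1$ and $p_0$ elsewhere. Its overlap is $p_1-p_0$. Throughout, $c$ and $m\in(0,1)$ are fixed, and $L=\ln(1/a)$.

\begin{theorem}\label{upper}
Let $\beta>c/(2m)$ and $1\le x=x(a)=o(L/\ln L)$. For all sufficiently small $a$ and all $\alpha\ge\beta/a$, w.h.p.\ no network has a trajectory satisfying (\ref{ret}) for $0\le t<\lfloor\beta N/a\rfloor$. This remains true if arbitrary multiples of $x(t)$ and $\sqrt{x(t)}$ may be added to each $h_i(t)$.
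\end{theorem}

The last sentence covers the global inhibition and the self-control threshold of~\cite{KA}.

\begin{theorem}\label{lower}
Let $m_0>0$, and suppose that either
\begin{itemize}
\item[(i)] $0<\beta<c/(2m)$ and $x$ is a sufficiently large constant depending only on $\beta,c,m$, or
\item[(ii)] $0<\beta<c(1-m)/2$ and $x=1$.
\end{itemize}
For all sufficiently small $a$ and $\alpha=\beta/a$, one can w.h.p.\ construct a network with a uniform threshold that retrieves at $(m,x)$. In case (ii), only $o(N)$ neurons fire outside the current pattern. Moreover, for any given $\mu$, if $S(\mu)$ is a cue of $\xi^\mu$ with overlap at least $m_0$, then w.h.p.\ (\ref{ret}) holds for all $t\ge\mu+7$.
\end{theorem}

\begin{corollary}
For every fixed $x\ge1$,
\begin{equation}
\frac{c(1-m)}2\le\liminf_{a\to0}a\,\alpha_c\le\limsup_{a\to0}a\,\alpha_c\le\frac c{2m}. \label{order}
\end{equation}
If $x(a)\to\infty$ and $x(a)=o(L/\ln L)$, then
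\begin{equation}
\alpha_c=(1+o(1))\,\frac{c}{2ma}\qquad(a\to0). \label{law}
\end{equation}
\end{corollary}

The corollary is immediate from the two theorems. We prove the upper bound first, then construct the networks, and then treat their basin of attraction.

\bigskip

We begin with a single neuron whose inputs are given in advance. The following estimate is the sampling argument of Clarkson and Shor~\cite{CS}. It uses a consequence of McMullen's upper bound theorem~\cite{McMullen}: a $d$-dimensional polytope with at most $P$ vertices has at most $2\binom{P}{\lfloor d/2\rfloor}$ facets.

\begin{lemma}\label{cuts}
Take at most $P$ points $v_t\in\mathbb R^d$, not necessarily distinct, where $2\le d\le P$. The number of sets of the form $\{t:w\cdot v_t>\theta\}$ with at most $k$ elements is at most $2^{2d+k+1}\binom{P}{\lfloor d/2\rfloor}$.
\end{lemma}

\begin{proof}
We may assume that there are more than $d$ points. Each set in question can be cut off with strict inequalities on both sides, and so it survives a small perturbation. Hence we may also assume that any $d+1$ points are affinely independent.

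For such a set $A$, consider the pairs $(w,\theta)$ with $w\cdot v_t\ge\theta$ on $A$ and $w\cdot v_t\le\theta$ off $A$. They form a nonzero polyhedral cone that contains no line. An extreme ray of this cone gives an oriented hyperplane through exactly $d$ points, and $A$ consists of the points strictly above it together with some of those $d$. The number of sets is therefore at most $2^dH$, where $H$ counts the oriented hyperplanes through $d$ points with at most $k$ points strictly above.

Now keep each point independently with probability $1/2$. With probability at least $2^{-d-k}$, a given one of these hyperplanes keeps its $d$ points and loses all points above it. It then supports a facet of the convex hull of the kept points, unless only $d$ points are kept, in which case at most two oriented hyperplanes qualify. Taking expectations gives $2^{-d-k}H\le2\binom{P}{\lfloor d/2\rfloor}$.
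\end{proof}

In a recurrent network the inputs are not given in advance, since they are the outputs that we are trying to count. One cannot simply multiply the bound of Lemma~\ref{cuts} over the neurons. We get around this by revealing the states at a small random set of times and using them to predict all the others. The use of future inputs in on-line prediction, and of random samples in their place, is familiar in learning theory~\cite{BKM,RSS}.

Let $\mathcal X$ be the set of states with at most $xaN$ active neurons. Fix the connections, and suppose that each neuron has at most $d$ inputs, where $2\le d\le P$. Here $x(t)$ and $\sqrt{x(t)}$ count as two inputs. Let $\Omega\subseteq\mathcal X^P$ be the set of all sequences $S(0),\dots,S(P-1)$ in $\mathcal X$ that are generated by some network.

\begin{lemma}\label{count}
For every $0<\delta<1$,
\begin{align}
\ln|\Omega|\le{}&N\ln\binom{P}{\lfloor d/2\rfloor}+N(2d+1)\ln2+N\ln P\nonumber\\
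&+xaNP\ln\frac4\delta+(1+\delta P)\ln|\mathcal X|. \label{omega}
\end{align}
\end{lemma}

\begin{proof}
Fix $W\subseteq\{0,\dots,P-2\}$. The \emph{side information} of a trajectory consists of $S(0)$, the states $S(t)$ with $t\in W$, and the spike counts $k_i=\sum_{t=1}^{P-1}S_i(t)$. It ranges over a set of size $|\mathcal X|^{|W|+1}P^N$.

Consider a neuron $i$. Write $y_t=S_i(t+1)$ and $j_t=k_i-\sum_{s<t}y_s$. Call a threshold rule on the inputs of $i$ \emph{$t$-consistent} if it maps $S(s)$ to $y_s$ for all $s<t$. Its \emph{firing set} in a set of times consists of the times $s$ at which it maps $S(s)$ to $1$. We define three numbers:
\begin{itemize}
\item $Z_t$ counts the firing sets in $W\cap[t,\infty)$, of size at most $j_t$, of $t$-consistent rules.
\item For $y=0,1$, $Z_t^y$ counts the firing sets in $W\cap(t,\infty)$, of size at most $j_t-y$, of $t$-consistent rules that map $S(t)$ to $y$.
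\end{itemize}
They can be computed from the side information and $S(0),\dots,S(t)$. Put $q_t=Z_t^1/(Z_t^0+Z_t^1)$, with $q_t=0$ if the denominator vanishes.

This defines a probability distribution $\pi_W$ on sequences of states. Draw the side information uniformly, and then, for $t=0,\dots,P-2$, let each neuron fire at time $t+1$ independently with its own probability $\delta q_t$. We bound $\pi_W(\omega)$ from below, for a fixed $\omega\in\Omega$, by the contribution of its true side information.

Along $\omega$ the true rule is $t$-consistent for every $t$ and has $j_t$ spikes remaining. Thus $Z_{t+1}=Z_t^{y_t}\ge1$. The definitions also give
\[
Z_t=Z_t^0+Z_t^1\quad(t\in W),\qquad Z_t\ge\max(Z_t^0,Z_t^1)\quad(t\notin W).
\]
In particular $Z_t$ is nonincreasing, and $Z_t^0+Z_t^1\le2Z_t$. If $y_t=1$, it follows that
\begin{equation}
-\ln(\delta q_t)\le\ln\frac2\delta+\ln\frac{Z_t}{Z_{t+1}}. \label{spike}
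\end{equation}

Now let $W$ contain each time independently with probability $\delta$, and denote the average over $W$ by $\mathbb E$. With $\omega$ fixed, $q_t$ depends on $W$ only through $W\cap(t,\infty)$, so it is independent of the event $t\in W$. If $y_t=0$ and $t\in W$, then $1-q_t=Z_{t+1}/Z_t$. Using $1-\delta q\ge(1-q)^\delta$, we obtain for $y_t=0$
\begin{equation}
\mathbb E[-\ln(1-\delta q_t)]\le\delta\,\mathbb E[-\ln(1-q_t)]
=\mathbb E\Big[\mathbf 1_{t\in W}\ln\frac{Z_t}{Z_{t+1}}\Big]
\le\mathbb E\ln\frac{Z_t}{Z_{t+1}}. \label{silent}
\end{equation}
The sum of (\ref{spike}) and (\ref{silent}) over $t$ telescopes. Neuron $i$ therefore contributes at most $k_i\ln(2/\delta)+\mathbb E\ln Z_0$ to $-\mathbb E\ln\pi_W(\omega)$. Lemma~\ref{cuts} with $k=k_i$ bounds $Z_0$, and $\sum_ik_i\le xaNP$. Adding the cost of the side information, we find $\mathbb E\ln\pi_W(\omega)\ge-\Lambda$, where $\Lambda$ is the right side of (\ref{omega}).

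By Jensen's inequality, the probability distribution $\mathbb E\pi_W$ gives mass at least $e^{-\Lambda}$ to every $\omega\in\Omega$. Hence $|\Omega|\le e^\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Only the first $\lfloor\beta N/a\rfloor$ patterns matter, so let $P$ be this number. W.h.p.\ every neuron has at most $d=\lceil cN+N^{2/3}\rceil$ inputs. Fix connections with this property. We have
\[
\ln|\mathcal X|\le xaN\ln\frac e{xa}\le xaN(L+1),\qquad
\ln\binom{P}{\lfloor d/2\rfloor}\le\frac d2\ln\frac{2eP}d.
\]
Lemma~\ref{count} with $\delta=1/L$ gives, for large $N$,
\begin{equation}
\ln|\Omega|\le N^2\Big[\frac c2L+O(x\ln L)\Big], \label{traj}
\end{equation}
where the implied constant depends only on $\beta$ and $c$.

The set $\Omega$ does not depend on the patterns. If $m(t)\ge m$, then at least $ma(1-a)N$ of the active neurons of $S(t)$ are active in $\xi^t$. For a fixed state in $\mathcal X$, this has probability at most $2^{xaN}a^{ma(1-a)N}$, independently for different $t$. The probability that some member of $\Omega$ satisfies (\ref{ret}) throughout is therefore at most
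\[
\exp\Big\{-N^2\Big[\Big(m(1-a)\beta-\frac c2\Big)L-O(x\ln L)\Big]\Big\}.
\]
The bracket is positive for small $a$.
\end{proof}

\bigskip

Next we turn to the construction. The bound (\ref{traj}) allows a neuron to place about one spike at a freely chosen time for every two of its synapses. With real inputs $(s,s^2,\dots,s^{2k})$ at time $s$ this is easy, because a polynomial of degree $2k$ can have $k$ prescribed double roots. This is the neighborliness of cyclic polytopes~\cite{Gale}. Our inputs are binary, and writing the powers of $s$ in binary notation would bring the logarithm back. We avoid that loss with the triangular construction that Lindstr\"om used for coin weighing~\cite{Lindstrom}.

To deal with the missing synapses, we use the theorem of Kudekar et al.~\cite{RM} that Reed--Muller codes achieve capacity on the erasure channel under block-MAP decoding. It can be stated as follows. Suppose that $2^{-\ell}\sum_{j\le\Delta_\ell}\binom\ell j\to\rho'$ as $\ell\to\infty$, with $0<\rho'<c'\le1$. Keep each point of $\{0,1\}^\ell$ independently with probability $c'$. Then, with probability tending to $1$, the multilinear monomials of degree at most $\Delta_\ell$, restricted to the kept points, are linearly independent over $\mathbb F_2$. They are then independent over $\mathbb R$ as well, since their matrix of values has an odd maximal minor.

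\begin{lemma}\label{code}
Let $k,V\ge1$ be integers, $0<\rho<c'\le1$ and $\eta>0$. There exist $n$, $B\ge\rho n/(2k+1)$ and words $z(b,s)\in\{0,1\}^n$, indexed by $B$ labels $b$ and by $s=1,\dots,V$, with the following property. Call $U\subseteq\{1,\dots,n\}$ good if, for all choices of sets $Y_b\subseteq\{1,\dots,V\}$ with $|Y_b|\le k$, some $w\in\mathbb R^n$ supported on $U$ satisfies
\begin{equation}
w\cdot z(b,s)\ge1\quad(s\in Y_b),\qquad w\cdot z(b,s)\le-1\quad(s\notin Y_b) \label{sep}
\end{equation}
for every $b$. Then a random set containing each coordinate independently with probability $c'$ is good with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Take $\rho<\rho'<c'$ and $\Delta_\ell$ as above. The labels are the sets $b\subseteq\{1,\dots,\ell\}$ with $|b|\le\Delta_\ell$ and $2^{|b|-1}\ge V^{2k}$. For large $\ell$ their number $B$ is at least $\rho2^\ell$.

A real function on $\{0,1\}^\ell$ has the expansion
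\[
f(u)=\sum_e\hat f(e)\prod_{i\in e}u_i,\qquad
\hat f(e)=\sum_{e'\subseteq e}(-1)^{|e|-|e'|}f(\mathbf 1_{e'}).
\]
For a label $b$ and an integer $1\le v\le V^{2k}$, choose $v$ subsets $e'\subseteq b$ with $|b|-|e'|$ even. Let $f_{b,v}(u)$ be $1$ if $\{i\in b:u_i=1\}$ is one of them, and $0$ otherwise. Then $\hat f_{b,v}(b)=v$, and $\hat f_{b,v}(e)=0$ unless $e\subseteq b$. Let $z(b,s)$ be the concatenation of the tables of values of $f_{b,s^j}$ for $j=0,\dots,2k$. Its length is $n=(2k+1)2^\ell$.

For large $\ell$, with probability at least $1-\eta$, the monomials of degree at most $\Delta_\ell$ restricted to $U$ are independent in each of the $2k+1$ tables. We can then find $w$ supported on $U$ whose inner product with the monomial $e$ in table $j$ is any prescribed number $\gamma_{j,e}$. We set $\gamma_{j,e}=0$ unless $e$ is a label. This gives
\begin{equation}
w\cdot z(b,s)=\sum_{j=0}^{2k}\gamma_{j,b}\,s^j+\sum_{j=0}^{2k}\sum_{e\subsetneq b}\gamma_{j,e}\,\hat f_{b,s^j}(e). \label{tri}
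\end{equation}
Choose the $\gamma_{j,b}$ in order of increasing $|b|$. When $b$ is reached, the last sum in (\ref{tri}) is already fixed. Make the first sum a large positive multiple of $\frac12-\prod_{y\in Y_b}(s-y)^2$. This polynomial equals $\frac12$ on $Y_b$ and is at most $-\frac12$ at all other integers, so (\ref{sep}) holds once the multiple is large enough.
\end{proof}

The words $z(b,s)$ will serve as a clock that does not depend on the patterns. To reach the constant in (\ref{law}), almost every neuron must take part in the clock, store spikes, and display the patterns. The displayed pattern would normally disturb the reading of the clock. We therefore let the neurons fire in small groups, so that the contribution of a whole group can be subtracted exactly. This is what the extra activity $x$ is used for.

We now fix the parameters for case (i) of Theorem~\ref{lower}. Take $p<1$ slightly above $m$, $\rho$ slightly below $c$, and $\lambda$ slightly below $1$. Take an integer $r\ge1$ with $c'=c[1-(1-c)^r]>\rho$. Then take large integers $g,k$ and a small $\eta>0$. Since $\beta<c/(2m)$, this can be done so that
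\begin{align}
\beta&<\frac{\lambda\rho}{p}\,\frac{k}{2k+1}\,\frac{g-2}{g+r+1}, \label{par1}\\
m&<\frac{pg}{g+r+1}\Big(1-\eta-\frac1{(1-\lambda)^2k}\Big). \label{par2}
\end{align}
None of these numbers depends on $a$, and we shall see that $x=g+1$ suffices. For small $a$, put $V=\lfloor\lambda k/(pga)\rfloor$ and take $n$, $B$ and the words from Lemma~\ref{code}. From now on only $N$ varies, and implied constants may depend on all these parameters.

Set aside $\lfloor N^{3/4}\rfloor$ \emph{control neurons}. Let $Q$ be the largest integer for which $M=nQ^2$ satisfies $M(g+r+1)\le N-2N^{3/4}$. From the other neurons we form $M$ disjoint \emph{groups}. Each group has one \emph{relay}, $g$ \emph{members} and $r$ \emph{reference neurons}, and its relay is connected in both directions to the other $g+r$. To do this, fix the relays in advance and let each in turn select $g+r$ unused neurons. At least $N^{3/4}$ candidates remain at each stage, and each qualifies independently with probability $c^2$, so the procedure succeeds w.h.p. It examines only connections involving relays, and we condition on its outcome. Neurons without a role receive no input and have a positive threshold.

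The $l$th members of all groups form \emph{layer} $l$, where $l$ is taken modulo $g$. Divide each layer into $Q$ \emph{batches}, and each batch into $Q$ \emph{banks} of $n$ neurons. Divide the $P$ \emph{slots} $\tau\in\mathbb Z/P\mathbb Z$ into $g$ consecutive \emph{rounds}, whose lengths differ by at most one. For the slots of round $l$, the $l$th member of a group is called its \emph{leader}.

We assign to every slot a bank and a word, as follows. Round $l$ goes through the batches of the layers other than $l$ and $l-1$. The slots spent on one batch form an \emph{epoch}. Within an epoch the banks are taken in a fixed order, and each bank goes through its $BV$ words, label by label. The $V$ slots belonging to one bank and one label form a \emph{block}. We stop when the round is full, so that its last epoch may be incomplete. Each round has
\[
(g-2)Q^2BV\ge\frac{(g-2)M\rho V}{2k+1}
\]
words available. By (\ref{par1}) this exceeds $\lceil P/g\rceil$ for small $a$ and large $N$. There are $O(\sqrt N)$ epochs, each of length $O(\sqrt N)$.

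The schedule is run by a \emph{counter} made of control neurons. It has the following binary signals. When it \emph{shows} the slot $\tau$,
\begin{itemize}
\item $A_q=1$ iff $\tau$ lies in epoch $q$, and $D_q=1$ iff $\tau$ is the last slot of epoch $q$;
\item $C_v=1$ iff $\tau$ has position $v$ in its epoch, where $1\le v\le QBV$;
\item $R_l=1$ iff $\tau-1$ lies in round $l$.
\end{itemize}
Write $[\,\cdot\,]$ for the indicator of a condition and $\ell_q$ for the length of epoch $q$. The signals for the next slot are the threshold functions
\begin{align*}
A_q'&=[A_q-D_q+D_{q-1}\ge1], & D_q'&=[A_q+C_{\ell_q-1}\ge2],\\
C_1'&=\Big[\sum_qD_q\ge1\Big], & C_{v+1}'&=\Big[C_v-\sum_qD_q\ge1\Big],\\
R_l'&=\Big[\sum_{q\ {\rm in\ round}\ l}A_q\ge1\Big],
\end{align*}
except that $D_q'=D_{q-1}$ if $\ell_q=1$. Each signal is carried by $\lceil\ln^2N\rceil$ neurons. By a union bound, w.h.p.\ every neuron has a synapse from some carrier of every signal, other than itself. It reads the signal through one such synapse. We may therefore use the signals freely as inputs.

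We now specify what is stored. Let $\chi_G(\tau)$ be independent variables equal to $1$ with probability $p$ and $0$ otherwise. The \emph{target} of group $G$ at slot $\tau$ is
\[
d_G(\tau)=\chi_G(\tau)\max_{j\in G}\xi_j^\tau,
\]
where $j\in G$ always ranges over the members. It equals $1$ with probability at most $pga$.

Let $i$ be the $l$th member of $G$. A member $j$ of a layer other than $l$ and $l-1$ is \emph{usable} by $i$ if $i$ has a synapse from $j$ and also from some reference neuron $\sigma(i,j)$ in the group of $j$. The neurons of a bank lie in different groups, so they are usable independently with probability $c'$. For each block of round $l$, let $Y_b$ be the set of its positions with $d_G=1$ if there are at most $k$ of them. Let $Y_b$ be empty otherwise, and also for labels that are not reached. On every bank whose usable neurons form a good set, choose weights $w_{ij}$ satisfying (\ref{sep}). On the remaining banks put $w_{ij}=0$. Define
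\begin{equation}
u_i=\epsilon\sum_{j\ {\rm usable}}w_{ij}\,\big(S_j-S_{\sigma(i,j)}\big), \label{u}
\end{equation}
with $\epsilon>0$ so small that $|u_i|<1$ in every state. For a slot $\tau$ of round $l$, put $\bar y_G(\tau)=1$ if the weights on the bank of $\tau$ have a positive inner product with the word of $\tau$, and $\bar y_G(\tau)=0$ otherwise. Then $\bar y_G(\tau)\le d_G(\tau)$. Equality holds if the usable part of that bank is good and the block contains at most $k$ targets.

Let $E_i$ be the set of epochs spent on the batch of $i$. None of them lies in round $l$ or $l+1$. Let $F_i$ be the set of positions, in a complete epoch of this batch, at which the word lies on the bank of $i$ and has a $1$ at $i$. Let $E_G$ consist of the epochs equal or adjacent to one in $\bigcup_{j\in G}E_j$. We say that $G$ is \emph{blocked} at the slots of these epochs. Denoting the state of the relay by $S_{\rm rel}$, and that of one fixed reference neuron of $G$ by $S_{\rm ref}$, we use the potentials
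\begin{align}
h_i&=4S_{\rm rel}+2\sum_{q\in E_i}A_q+2\sum_{v\in F_i}C_v+3R_l+u_i-3, \label{member}\\
h_{\rm rel}&=\sum_{j\in G}S_j-gS_{\rm ref}-g\sum_{q\in E_G}A_q-\tfrac12, \label{relay}\\
h_{\rm ref}&=S_{\rm rel}-\tfrac12. \label{reference}
\end{align}
The last equation applies to all $r$ reference neurons. Only existing synapses are used.

The term in $C_v$ causes a few additional spikes of the leaders. To include them, put $y_G(\tau)=1$ if $\bar y_G(\tau)=1$ or if the position of slot $\tau+1$ lies in $F_i$, where $i$ is the leader of $G$ for slot $\tau$. Put $y_G(\tau)=0$ otherwise. At any one slot, $y_G\ne\bar y_G$ for at most $nQ$ groups, and at most $3nQ$ groups are blocked. Both numbers are $O(\sqrt N)$.

The dynamics can now be solved exactly. In a \emph{starting state} at time $t_0$, the signals $A,C,D$ show the slot $t_0+4$, while the signals $R$ and all groups are silent. Define $o_G(t)=0$ for $t_0<t\le t_0+3$, and for later times
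\begin{equation}
o_G(t)=y_G(t)\,\big(1-o_G(t-2)\big)\,[\,G\mbox{ is not blocked at slot }t+2\,]. \label{burst}
\end{equation}

\begin{lemma}\label{run}
Suppose that the network is in a starting state at time $t_0$. At every time $t>t_0$ the counter shows $t+4$, the reference neurons of $G$ have the value $o_G(t)$, and its relay has the value $o_G(t+1)$. A member of $G$ fires at time $t$ iff at least one of the following holds:
\begin{itemize}
\item[(a)] $o_G(t)=1$;
\item[(b)] it carries a $1$ of the word of slot $t+3$;
\item[(c)] $t>t_0+1$, it is the leader for slot $t+2$, and $y_G(t+2)=1$.
\end{itemize}
\end{lemma}

\begin{proof}
At time $t_0+1$ this follows directly from (\ref{member})--(\ref{reference}). Assume it at time $t$. The assertions about the counter and the reference neurons at time $t+1$ are then clear.

Consider a member $i$ of layer $l$. If its relay is active, then $h_i>0$, which gives (a). Suppose that the relay is silent. If $R_l=0$, then $h_i>0$ iff both sums in (\ref{member}) equal $1$. This is (b) at time $t+1$.

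If $R_l=1$, then $i$ is the leader for slot $t+3$. The slot $t+4$ lies in round $l$ or $l+1$, so the sum over $E_i$ vanishes. Hence $i$ fires iff the position of $t+4$ lies in $F_i$ or $u_i>0$. To compute $u_i$, note that the leaders firing at time $t$ by (c) belong to layer $l$ or $l-1$, and so do not appear in (\ref{u}). A group with $o_G(t)=1$ contributes zero, because its members and reference neurons are all active. The groups meeting the bank of slot $t+3$ are blocked at slot $t+2$, and so have $o_G(t)=0$. Thus $u_i/\epsilon$ is exactly the inner product of the weights with the word of slot $t+3$. This gives (c) at time $t+1$.

It remains to consider the relay. If $G$ is blocked at slot $t+4$, then $h_{\rm rel}<0$. Otherwise no member of $G$ lies in the bank of slot $t+3$, and $h_{\rm rel}>0$ iff $o_G(t)=0$ and the leader fires by (c). In both cases the new value of the relay is $o_G(t+2)$.
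\end{proof}

\begin{proof}[Proof of retrieval in Theorem~\ref{lower}]
Consider case (i), and let $t\ge t_0+4$. By (\ref{burst}) we have $o_G\le y_G$ at all times. For all but $O(\sqrt N)$ groups we also have $o_G(t)\ge\bar y_G(t)(1-d_G(t-2))$. It follows that
\[
\sum_j\xi_j^tS_j(t)\ge\sum_GX_G(t)-O(\sqrt N),\qquad
X_G(t)=\bar y_G(t)\big(1-d_G(t-2)\big)\sum_{j\in G}\xi_j^t .
\]
The variable $X_G(t)$ equals $\chi_G(t)\sum_{j\in G}\xi_j^t$, which has mean $pga$, unless one of three events occurs. The usable part of the bank may fail to be good, the block may contain at least $k$ targets at other slots, or $d_G(t-2)$ may equal $1$. These events are independent of $\chi_G(t)$ and $\xi^t$. Their probabilities are at most $\eta$, $1/((1-\lambda)^2k)$ and $pga$, respectively. The second bound is Chebyshev's inequality for a binomial variable of mean at most $\lambda k$. Therefore
\begin{equation}
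\mathbb EX_G(t)\ge pga\Big(1-\eta-\frac1{(1-\lambda)^2k}-pga\Big). \label{mean}
\end{equation}
Lemma~\ref{run} also gives
\begin{equation}
\sum_jS_j(t)\le\sum_G\big\{(g+r)d_G(t)+d_G(t+1)+d_G(t+2)\big\}+o(N). \label{act}
\end{equation}

For a fixed $t$, the terms in each of these two sums over $G$ are bounded and independent. Indeed, the term for $G$ depends only on $\chi_G$, on the pattern components of its members, and on the synapses onto its members. By Hoeffding's inequality and a union bound over the $P$ slots, w.h.p.\ both sums lie within $N^{2/3}$ of their means at every slot. Since the sums are periodic in $t$, this controls all times.

We have $M=(1-o(1))N/(g+r+1)$. Hence (\ref{act}) gives $x(t)\le g+1$. Furthermore,
\[
(1-a)\,m(t)=\frac1{aN}\sum_j\xi_j^tS_j(t)-a\,x(t),
\]
so (\ref{mean}) and (\ref{par2}) give $m(t)\ge m$ when $a$ is small. Taking $t_0=-4$ proves retrieval in case (i).

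Case (ii) uses a simpler arrangement, without groups. Choose $0<\kappa<1-m$, $\rho<c$, $\lambda<1$, $k$ and $\eta$ such that
\[
\beta<\frac{\kappa\lambda\rho k}{2k+1},\qquad m<(1-\kappa)\Big(1-\eta-\frac1{(1-\lambda)^2k}\Big).
\]
Apply Lemma~\ref{code} with $V=\lfloor\lambda k/a\rfloor$ and $c'=c$. A single layer of $nQ^2=(\kappa-o(1))N$ neurons does nothing but display the words, with $h_i=2\sum_{q\in E_i}A_q+2\sum_{v\in F_i}C_v-3$. There is a single round, which goes through this layer. The first inequality ensures that $Q^2BV\ge P$ for small $a$ and large $N$.

Each remaining neuron $i$, apart from the control neurons, has the target $\xi_i^{\tau-2}$ at slot $\tau$. Its weights are chosen from (\ref{sep}) as before, a neuron $j$ of the layer being usable when $c_{ij}=1$. Its potential is $\sum_jw_{ij}S_j-\frac12$. For $t\ge t_0+2$, its state at time $t$ is the response to the word of slot $t+2$. It therefore fires only if $\xi_i^t=1$, and given this it fails to fire with probability at most $\eta+1/((1-\lambda)^2k)$. At most $n$ neurons of the layer fire at a time. The same concentration argument gives $x(t)\le1$ and $m(t)\ge m$, with $o(N)$ spikes outside the pattern.
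\end{proof}

\bigskip

We next examine the basin of attraction. It is enough to turn a cue into a starting state. For this the cue need only be recognized, which requires $o(N)$ further neurons and so has no effect on the capacity.

\begin{proof}[Completion of the proof of Theorem~\ref{lower}]
We add the following control neurons. Each new signal again has $\lceil\ln^2N\rceil$ carriers.
\begin{itemize}
\item There are $\lceil\ln^2N\rceil$ \emph{sentinels}, with no inputs and a positive threshold. Each carrier of an \emph{alarm} signal fires iff it receives a spike from some sentinel. The alarm inhibits all neurons used above, strongly enough to override their other inputs.
\item For each signal $Y$ of type $A$, $C$ or $D$, let $I_Y$ be the set of $\nu$ such that $Y=1$ at slot $\nu+7$. Then $|I_Y|=O(\sqrt N)$. The \emph{detector} of $Y$ has carriers with the potential
\begin{equation}
h_i=\frac1{ca(1-a)N}\sum_{\nu\in I_Y}\sum_{j\ne i}c_{ij}(\xi_j^\nu-a)S_j-\frac{m_0}2. \label{det}
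\end{equation}
\item The \emph{trigger} of $Y$ fires iff both the alarm and the detector of $Y$ were active. It excites the carriers of $Y$ with weight $2$.
\end{itemize}
When the sentinels, the alarm and the triggers are silent, they remain so, and the dynamics found above is unchanged.

Let $S(\mu)$ be a cue with overlap at least $m_0$. Each sentinel is active in it independently with probability at least $am_0$. Hence w.h.p.\ all carriers of the alarm fire at time $\mu+1$. They never fire afterwards.

In (\ref{det}) the term $\nu=\mu$, if present, concentrates at $p_1-p_0\ge m_0$, with exponentially small probability of a fixed deviation. Given the connections and the cue, the other terms form a sum of $O(N^{3/2})$ independent centered variables of size $O(1/N)$. By Hoeffding's inequality this sum exceeds $m_0/4$ in modulus with probability at most $e^{-K\sqrt N}$, for some $K>0$. Thus w.h.p., for every $Y$, each carrier of its detector fires at time $\mu+1$ iff $\mu\in I_Y$.

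At time $\mu+2$ the inhibited neurons are silent and the triggers encode the slot $\mu+7$. At time $\mu+3$ the network is therefore in a starting state, and the triggers are silent from then on. The preceding proof gives (\ref{ret}) for all $t\ge\mu+7$.

In total we have used $O(\sqrt N\ln^2N)$ control neurons. All thresholds are positive, so rescaling each potential makes the threshold uniform.
\end{proof}

\bigskip

Let us compare these results with those of~\cite{KA}. Under the conditions of (\ref{law}), the capacity at connectivity $c$, divided by that at full connectivity, tends to $c$. The nearly linear loss under dilution observed there for covariance learning is thus the exact law for optimal couplings in the sparse limit. The dependence on $a$ is different. By Theorem~\ref{lower}(ii), allowing any fixed fraction of the spikes to be missed already gains a factor of order $|\ln a|$ over Gardner's value. This does not contradict her calculation, which concerns error-free storage. A retrieved state locates about $maN$ active neurons, each worth $\log_2(1/a)$ bits to leading order. Hence (\ref{law}) corresponds to $(\frac12+o(1))\log_2(1/a)$ bits per existing synapse. In this sense sparse coding does improve the memory, and by an unbounded factor.

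Finally, we state the limits of the result. Precise synapses are unavoidable. If every coupling and threshold takes one of $2^b$ prescribed values, then $|\Omega|\le2^{b(d+1)N+N}$. The proof of Theorem~\ref{upper} then shows that a capacity of order $1/a$ requires $b$ of order at least $|\ln a|$. Our couplings are not given by a local learning rule, and we claim no tolerance to noise during retrieval or to the removal of synapses after learning. Nor have we determined the constant at a fixed activity such as $x=1$. There we have the two bounds (\ref{order}), and Theorem~\ref{lower}(i) closes the gap only as $x\to\infty$.

\end{document}
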